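\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\XOS}{\mathsf{XOS}}
\newcommand{\items}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\bv}{\bar v}

\title{Optimal Ex-ante Maximin-share Approximation with Constant Entropy for Fractionally Subadditive Valuations}
\author{Claude}
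\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much randomness is needed to approximate the maximin-share ($\MMS$) ex-ante when indivisible items are divided among agents with fractionally subadditive ($\XOS$) valuations. Deterministic allocations cannot guarantee more than $1/2$-$\MMS$, whereas the optimal guarantee of unrestricted lotteries is $1-1/e$. We prove that a $(1-1/e)$-$\MMS$ lottery with entropy below $39$ bits always exists. Hence, a constant expected number of coin flips suffices, however many agents and items there are. We also compete with the best lottery of a given instance. When values are capped at the maximin-share, a uniform lottery over $O(1/\varepsilon^2)$ allocations comes within $\varepsilon$ of the best ex-ante ratio. This bound is tight, and no bound independent of the number of agents holds for subadditive valuations. Our results are existential and concern ex-ante guarantees only.
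\end{abstract}

\section{Introduction}

Drawing lots is one of the oldest ways to share what cannot be cut. In discrete fair division, a set $\items$ of indivisible items has to be split among $n$ agents, and agent $i$ measures bundles by a valuation function $v_i$. A standard benchmark is her \emph{maximin-share} $\MMS_i$, due to Budish~\cite{Budish}. It is the largest value that she can give to all $n$ parts of a partition of $\items$ at once.

For fractionally subadditive ($\XOS$) valuations, lotteries approximate this benchmark better than any fixed allocation can. No deterministic guarantee exceeds $1/2$~\cite{GHSSY}. Akrami, Mehlhorn, Seddighin, and Shahkarami~\cite{AMSS} studied guarantees that hold in expectation (\emph{ex-ante}). They gave a lottery that is $1/4$-$\MMS$ ex-ante and $1/8$-$\MMS$ in every outcome (\emph{ex-post}). Feige and Grinberg~\cite{FG25} later observed that the rounding method of Feige~\cite{Feige09} yields the optimal ex-ante ratio $1-1/e$.

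These two lotteries differ in another respect. In the optimal one, each agent draws a bundle from her $\MMS$ partition, and each item is then raffled among the agents who drew it. The lottery of Akrami et al.\ is obtained from a half-integral allocation and has only two outcomes, so it is a single coin flip. This contrast suggests a question that, to our knowledge, has not been studied: \emph{how much randomness does the optimal ex-ante guarantee require?}

Consider an example from~\cite{AMSS}. Four items form a $2\times 2$ grid. One agent wants a row, the other wants a column, and half of a row or column is worth half as much as all of it. Every allocation leaves one of them with at most half of her share. One coin flip gives both $3/4$, and further flips do not help. With many agents, one expects a different picture. If a lottery has only a few likely outcomes, some agent may be unlucky in all of them. Indeed, the generic bounds grow with $n$. Linear programming reduces the support of a max-min optimal lottery to $n$ allocations, which gives entropy at most $\log_2 n$. Sampling gives $O(\varepsilon^{-2}\log n)$ allocations at a loss of $\varepsilon$~\cite{Althofer,LY}.

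In this paper, we show that for $\XOS$ valuations the amount of randomness need not grow with $n$ at all. Table~\ref{tab} summarizes the guarantees.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
Coin flips & Ex-ante guarantee & Upper bound\\ \hline\hline
None & $5/16$ \cite{LS} & $1/2$ \cite{GHSSY}\\ \hline
Five & more than $1/2$ (Corollary~\ref{cor:five}) & $1-1/e$\\ \hline
$h$ & $1-1/e-O(2^{-h})$ (Theorem~\ref{thm:rates}) & $1-1/e$\\ \hline
Fewer than $41$ in expectation & $1-1/e$ (Theorem~\ref{thm:main}) & $1-1/e$\\ \hline
Unrestricted & $1-1/e$ \cite{Feige09,FG25} & $1-1/e$\\ \hline
\end{tabular}
\caption{$\MMS$ guarantees for $\XOS$ valuations that hold for every number of agents.}
\label{tab}
\end{table}

\subsection{Our Results and Techniques}

We consider two benchmarks: the optimal ratio for the whole class, and the optimal ratio of a given instance. Throughout, valuations are scaled so that $\MMS_i=1$.

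\subsection*{The Optimal Ratio for the Class}

Our main result attains $1-1/e$ with no loss.

\begin{restatable}{theorem}{Main}\label{thm:main}
Every instance with $\XOS$ valuations has a randomized allocation that is $(1-1/e)$-$\MMS$ ex-ante, has entropy less than $39$ bits, and has $O(\log n)$ allocations in its support. It can be sampled with fewer than $41$ fair coin flips in expectation.
\end{restatable}

The same construction gives fast convergence when the number of outcomes is fixed in advance.

\begin{restatable}{theorem}{Rates}\label{thm:rates}
Every instance with $\XOS$ valuations has a sequence of allocations such that, for every $K\geq1$,
\begin{itemize}
\item the uniform lottery over its first $K$ terms is $(1-1/e-2^{30}/K)$-$\MMS$ ex-ante, and
\item some lottery over its first $K$ terms is $(1-1/e-2^{-K/2^{37}})$-$\MMS$ ex-ante.
\end{itemize}
\end{restatable}

The constants are large and we have not optimized them. The point is that they do not depend on the instance.

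We build the sequence with multiplicative weights (see~\cite{AHK}) and draw its terms with geometrically decreasing probabilities. The usual analysis of multiplicative weights has two error terms, and we must remove both. The first is proportional to $\log n$ and arises because one agent may accumulate all the weight. We show that no weight exceeds four times the average, since a heavier agent could profitably take one of her $\MMS$ bundles from the others. This adapts the exchange argument of Ghodsi et al.~\cite{GHSSY}, which also underlies~\cite{AMSS}.

The second error term is the variance of the agents' values. Our main technical step (Lemma~\ref{lem:key}) shows that variance pays for itself. Values fluctuate only if agents disagree about the worth of items or if the overlaps of their bundles are uneven. In both cases we can raise the welfare above the $1-1/e$ bound, by an amount proportional to the total variance.

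\subsection*{The Optimal Ratio of an Instance}

A given instance may admit a ratio well above $1-1/e$. Few outcomes suffice to approach this ratio as well, provided that value beyond the maximin-share is not counted.

\begin{restatable}{theorem}{Sparse}\label{thm:sparse}
Consider an instance with $\XOS$ valuations and a randomized allocation that satisfies $\E[\min(1,v_i(\A_i))]\geq\beta$ for every agent $i$. For every $K\geq 1$, there is a uniform lottery over $K$ allocations that is $(\beta-2/\sqrt K)$-$\MMS$ ex-ante.
\end{restatable}

Thus, $h$ coin flips lose $O(2^{-h/2})$. This is tight, even if only the entropy is bounded by $h$. In particular, Theorem~\ref{thm:main} has no analogue for the optimal ratio of an instance.

\begin{restatable}{theorem}{Lower}\label{thm:lower}
For every integer $h\geq0$, there is an instance with $\XOS$ valuations, all bounded by $\MMS_i=1$, in which $15/16$-$\MMS$ is achievable ex-ante, but no randomized allocation with entropy at most $h$ is better than $(15/16-2^{-h/2}/150)$-$\MMS$ ex-ante.
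\end{restatable}

We also show that Theorem~\ref{thm:sparse} fails for subadditive valuations (Observation~\ref{obs:sub}).

\subsection{Further Related Work}

\paragraph*{Fractionally subadditive valuations.}
The deterministic guarantee has risen from $1/5$~\cite{GHSSY}, through $3/13$~\cite{AMSS} and $4/17$~\cite{FG25}, to $5/16$~\cite{LS}. For large $n$, Feige and Grinberg~\cite{FG26} obtain ratios that approach $1/3$; see also the discussion in~\cite{FR}. Our negative examples arrange the items in a grid, as in~\cite{Feige09,Aug}. Esfandiari and Hajiaghayi~\cite{EH} use such a grid to make buyers agree on a single partition, and it plays the same role here.

\paragraph*{Best-of-both-worlds fairness.}
Babaioff, Ezra, and Feige~\cite{BEF} combine ex-ante and ex-post share guarantees for additive valuations, and Feige~\cite{Feige26} does so for $\XOS$ and subadditive valuations. This line of work restricts how bad an outcome may be. We restrict how many outcomes there are and how the probability is spread over them.

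\paragraph*{Sparse lotteries.}
Alth\"ofer~\cite{Althofer} and Lipton and Young~\cite{LY} sparsify mixed strategies by sampling. Mirrokni et al.~\cite{MPVW} prove tight bounds for the approximate Carath\'eodory problem. They also obtain geometric convergence for points deep inside a polytope by correcting the error at smaller and smaller scales, which is the idea behind our geometric probabilities. In the maximum norm, these general bounds depend on the dimension, which for us is $n$.

\section{Preliminaries}\label{sec:prelim}

The agents are $[n]=\{1,\dots,n\}$ and $\items$ is a finite set of items. An allocation $\A=(\A_1,\dots,\A_n)$ is a partition of $\items$. Valuations are monotone, so any family of disjoint bundles extends to an allocation without harming anyone. For $z:\items\to\mathbb{R}$, we write $z(S)=\sum_{g\in S}z(g)$.

\begin{definition}[$\XOS$]
A valuation is $\XOS$ if it is the pointwise maximum of finitely many nonnegative additive functions.
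\end{definition}

We have $\MMS_i=\max_{\A}\min_j v_i(\A_j)$. For each agent $i$, fix a partition $\PP_i$ of $\items$ into $n$ bundles of value at least $\MMS_i=1$. Our positive results use only the existence of such partitions, and this property survives the deletion of agents. We may therefore ignore agents whose maximin-share is zero. We also assume $n\geq2$. The \emph{capped} valuation of agent $i$ is $\bv_i=\min(1,v_i)$.

\begin{observation}\label{obs:clause}
If $v_i$ is $\XOS$, then for every set $S$ there is a nonnegative additive function $u$ with $u(S)=\bv_i(S)$ and $u(T)\leq\bv_i(T)$ for all $T\subseteq S$.
\end{observation}

Indeed, take an additive function that attains $v_i(S)$ and divide it by $\max(1,v_i(S))$. Applying this to each bundle of $\PP_i$ gives weights $w_i:\items\to\mathbb{R}_{\geq0}$ such that
\begin{equation}\label{eq:w}
w_i(P)=1\quad\text{and}\quad w_i(T)\leq\bv_i(T)\qquad\text{for all }T\subseteq P\in\PP_i .
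\end{equation}

\paragraph*{Randomized allocation.}
A randomized allocation, or \emph{lottery}, $\R$ selects each allocation $\A$ with some probability $p_\A$. It is $\beta$-$\MMS$ \emph{ex-ante} if $v_i(\R):=\sum_\A p_\A v_i(\A_i)\geq\beta$ for all $i$. Its \emph{entropy} is $H(\R)=-\sum_\A p_\A\log_2p_\A$. A \emph{uniform lottery over $K$ allocations} picks a uniformly random entry from a list of length $K$, in which repetitions are allowed.

\paragraph*{The ratio $1-1/e$.}
Let $\alpha=1-1/e$ and $\alpha_n=1-(1-1/n)^n$. Since $(1-1/n)/e\leq(1-1/n)^n\leq e^{-1-1/(2n)}$,
\begin{equation}\label{eq:alpha}
\frac1{7n}\leq\alpha_n-\alpha\leq\frac1{en}.
\end{equation}
We recall why $\alpha$ is the optimal ex-ante ratio~\cite{Feige09,FG25}. Let each agent $i$ independently \emph{claim} a uniformly random bundle $B_i\in\PP_i$, and let $C_g=\{i:g\in B_i\}$ be the set of claimants of item $g$. By symmetry,
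\begin{equation}\label{eq:fair}
\E\big[1/|C_g|\ \big|\ i\in C_g\big]=\Pr[C_g\neq\emptyset]=\alpha_n .
\end{equation}
Giving each item to a uniformly random claimant therefore yields $\E[\bv_i(\A_i)]\geq\alpha_n$. Conversely, let $\items=[n]^n$ and $v_i(S)=\max_k|\{g\in S:g_i=k\}|/n^{n-1}$. Any $n$ sets $\{g:g_i=k_i\}$ cover an $\alpha_n$ fraction of the items, so the welfare never exceeds $n\alpha_n$.

\medskip
We use two standard tools.

\begin{theorem}[Knuth and Yao~\cite{KY}]\label{thm:KY}
A finite distribution with entropy $H$ can be sampled exactly with at most $H+2$ fair coin flips in expectation.
\end{theorem}

\begin{theorem}[Efron--Stein; see {\cite[Theorem~3.1]{BLM}}]\label{thm:ES}
Let $X$ be a bounded function of finitely many independent random variables, and let $X^{(j)}$ be any bounded function of all but the $j$th of them. Then $\operatorname{Var}X\leq\sum_j\E(X-X^{(j)})^2$.
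\end{theorem}

\section{Ex-ante Guarantees with Few Outcomes}

In this section, we prove Theorems~\ref{thm:sparse} and~\ref{thm:lower}. We begin with the exchange argument. It says that when an exponential potential is minimized, an agent who is far from her maximin-share cannot account for much more than an average term.

\begin{lemma}\label{lem:exchange}
Let the valuations be $\XOS$ and let $\eta,a_1,\dots,a_n>0$. Suppose that $\A$ minimizes $\sum_ja_je^{-\eta\bv_j(\A_j)}$, and denote the terms of this sum by $\mu_1,\dots,\mu_n$. Then, for every agent $i$,
\[
\mu_i\left(1-e^{-\eta(1-\bv_i(\A_i))}\right)\leq\frac{e^\eta-1}{n}\sum_j\mu_j .
\]
\end{lemma}
\begin{proof}
Let $u_j$ be the function that Observation~\ref{obs:clause} gives for agent $j$ and the set $\A_j$. Choose $P\in\PP_i$ uniformly at random and move all its items to agent $i$. Her capped value becomes $1$, so her term decreases by the left-hand side. An agent $j\neq i$ loses at most $\ell_j=u_j(\A_j\cap P)$ in capped value. We have $\ell_j\in[0,1]$ and $\E\ell_j\leq1/n$. By convexity, her term increases by at most $\mu_j(e^{\eta\ell_j}-1)\leq\mu_j(e^\eta-1)\ell_j$. Since $\A$ is a minimizer, the expected increase is at least the decrease.
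\end{proof}

\Sparse*
\begin{proof}
Let $s=1-\beta$ and let $\gamma>0$ be a parameter. For a list $\A^1,\dots,\A^K$, let $s_i=\frac1K\sum_r(1-\bv_i(\A^r_i))$ be the average shortfall of agent $i$. Choose a list that minimizes
\[
\Psi=\sum_i(1+\gamma)^{Ks_i}.
\]
We have $(1+\gamma)^x\leq1+\gamma x$ on $[0,1]$. Hence, $K$ independent draws from the given lottery show that the minimum is at most $n(1+\gamma s)^K$.

Fix an agent $i$ and an index $r$ with $1-\bv_i(\A_i^r)\geq s_i$. When the other entries are fixed, $\A^r$ minimizes a sum as in Lemma~\ref{lem:exchange}, with $e^\eta=1+\gamma$ and $\mu_j=(1+\gamma)^{Ks_j}$. Therefore,
\begin{equation}\label{eq:short}
(1+\gamma)^{Ks_i}\left(1-(1+\gamma)^{-s_i}\right)\leq\gamma(1+\gamma s)^K .
\end{equation}
By concavity, $1-(1+\gamma)^{-s_i}\geq s_i\gamma/(1+\gamma)$, and so $s_i(1+\gamma)^{Ks_i-1}\leq e^{\gamma sK}$.

Now take $\tau=s+1/\sqrt K$ and $\gamma=1/(\tau\sqrt K)$, and suppose that $s_i\geq\tau+1/K$. Using $\ln(1+\gamma)\geq\gamma-\gamma^2/2$ and $e^x\geq ex$, we get
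\[
1\geq\tau\exp\big(K\tau(\gamma-\gamma^2/2)-K\gamma s\big)=\tau e^{1/(2\tau)}\geq e/2,
\]
a contradiction. Thus, $1-s_i>\beta-1/\sqrt K-1/K$ for every agent $i$.
\end{proof}

The cap cannot be dropped. Suppose that all agents additively value one item at $n^2$ and $n-1$ further items at $1$. Then $\MMS_i=1$ and some lottery is $n$-$\MMS$ ex-ante. With at most $n/2$ outcomes, half of the agents never get the large item, and one of them expects less than $2$.

Inequality~\eqref{eq:short} also shows that five coin flips break the deterministic barrier of $1/2$.

\begin{corollary}\label{cor:five}
Every instance with $\XOS$ valuations has a uniform lottery over $32$ allocations in which every agent expects more than half of her maximin-share.
\end{corollary}
\begin{proof}
By Section~\ref{sec:prelim}, we may use~\eqref{eq:short} with $s=1/e$, $K=32$, and $\gamma=1/2$. The right-hand side is below $112$. The left-hand side is increasing in $s_i$ and exceeds $120$ at $s_i=1/2$.
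\end{proof}

Next, we show that the loss in Theorem~\ref{thm:sparse} has the right order.

\Lower*
\noindent\textbf{Proof Idea:} There are many partitions, and each agent slightly prefers half of them. An allocation is wasteful unless almost all agents use the same partition. A good lottery is thus essentially a lottery over partitions, and with low entropy it is biased against many agents.

\begin{proof}
Let $N=200\cdot2^h$. There is one agent for each $\sigma\in\{-1,1\}^N$ with $\sum_s\sigma_s=0$. Let $n$ be their number and let $\items=[n]^N$. For $s\in[N]$ and $k\in[n]$, let $P_{s,k}=\{g:g_s=k\}$. Put $\nu(S)=|S|/n^{N-1}$, so that $\nu(P_{s,k})=1$ and $\nu(\items)=n$. Define
\[
v_\sigma(S)=\max_{s,k}\ \frac{15+\sigma_s}{16}\,\nu(S\cap P_{s,k}).
\]
These valuations are $\XOS$ and bounded by $1$, and every maximin-share is $1$. Choosing $s$ uniformly and handing out $P_{s,1},\dots,P_{s,n}$ is $15/16$-$\MMS$ ex-ante.

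Consider any allocation $\A$. For each agent $\sigma$, fix a pair $(s(\sigma),k(\sigma))$ that attains $v_\sigma(\A_\sigma)$. Let $x_s$ be the fraction of agents with $s(\sigma)=s$, and let $s^*$ maximize $x_s$. Define
\[
b_\sigma=\mathbf 1[s(\sigma)\neq s^*],\qquad \ell_\sigma=1-\nu(\A_\sigma\cap P_{s(\sigma),k(\sigma)})\geq0 .
\]
The fraction of items outside all sets $P_{s(\sigma),k(\sigma)}$ is at least $\prod_s(1-x_s)$. For $s\neq s^*$, we have $x_s\leq1/2$ and hence $1-x_s\geq4^{-x_s}$. So the product is at least $(1-x_{s^*})/4$. Writing $\E_\sigma$ for the average over agents, we obtain the first of the inequalities
\[
\E_\sigma\ell_\sigma\geq\frac{\E_\sigma b_\sigma}4,\qquad
v_\sigma(\A_\sigma)\leq\frac{15+\sigma_{s^*}}{16}+\frac{b_\sigma}8-\frac{7\ell_\sigma}8 .
\]
The second holds because every coefficient $(15+\sigma_s)/16$ is $7/8$ or $1$.

Now let $H(\R)\leq h$ and $\varepsilon=15/16-\min_\sigma v_\sigma(\R)$. Let $q_s$ be the probability that $s^*=s$, and let $Z_\sigma=\sum_sq_s\sigma_s$. With bars denoting expectations over $\R$,
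\begin{equation}\label{eq:low}
-\varepsilon\leq\frac{Z_\sigma}{16}+\frac{\bar b_\sigma}8-\frac{7\bar\ell_\sigma}8\qquad\text{for every }\sigma .
\end{equation}
Since $\E_\sigma Z_\sigma=0$, averaging gives $0\leq\E_\sigma\bar b_\sigma\leq32\varepsilon/3$. Inequality~\eqref{eq:low} then also gives $\max(0,-Z_\sigma)/16\leq\varepsilon+\bar b_\sigma/8$. Averaging this, we get $\E_\sigma|Z_\sigma|/32\leq7\varepsilon/3$, and so $\varepsilon\geq\E_\sigma|Z_\sigma|/75$.

It remains to bound $\E_\sigma|Z_\sigma|$. Let $\xi_1,\dots,\xi_N$ be independent uniform signs. Flipping a uniformly random set of $|\sum_s\xi_s|/2$ majority signs produces a uniformly random agent $\sigma$, and $\E|\sigma_s-\xi_s|=\E|\sum_t\xi_t|/N\leq1/\sqrt N$. Khintchine's inequality gives $\E|\sum_sq_s\xi_s|\geq\|q\|_2/\sqrt3$. Moreover, $\|q\|_2^2\geq\sum_\A p_\A^2\geq2^{-h}$, where the last step is Jensen's inequality. Hence,
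\[
\E_\sigma|Z_\sigma|\geq\left(\frac1{\sqrt3}-\frac1{\sqrt{200}}\right)2^{-h/2}\geq\frac{2^{-h/2}}2 . \qedhere
\]
\end{proof}

\begin{observation}\label{obs:sub}
For infinitely many $n$, there is an instance with subadditive valuations, all bounded by $\MMS_i=1$, in which $3/4$-$\MMS$ is achievable ex-ante, but no lottery with at most $\frac12\log_2n$ outcomes is better than $1/2$-$\MMS$ ex-ante.
\end{observation}
\begin{proof}
Use the same agents and items, for any even $N$. Let $v_\sigma(S)=1$ if $S$ contains some $P_{s,k}$ with $\sigma_s=1$, and let all other nonempty sets have value $1/2$. This function is subadditive, and a uniformly random partition gives everyone $3/4$. Bundles of different partitions intersect. So each allocation has an index $s$ such that all agents with value $1$ have $\sigma_s=1$. Given at most $\frac12\log_2n\leq N/2$ allocations, some agent has $\sigma_s=-1$ at all their indices.
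\end{proof}

\section{Welfare and Variance Guarantees}

The goal of this section is the following lemma. Its left-hand side is the weighted welfare in excess of the $1-1/e$ bound. The lemma says that this surplus can be made to dominate both the spread of the values and the spread of the weights.

\begin{restatable}{lemma}{Key}\label{lem:key}
Let the valuations be $\XOS$, and let $\lambda_1,\dots,\lambda_n\in(0,4]$ have sum $n$. Then there are an allocation $\A$ and numbers $y_i\in[0,\bv_i(\A_i)]$ such that
\[
\sum_i\lambda_i(y_i-\alpha)\ \geq\ 2^{-28}\sum_i\lambda_i(y_i-\alpha)^2+2^{-7}\sum_i(\lambda_i-1)^2+2^{-5}.
\]
\end{restatable}

\noindent\textbf{Proof Idea:} We change the lottery of Section~\ref{sec:prelim} in two ways. First, a contested item is raffled in proportion to the claimants' weighted values. This gains welfare when they disagree. Second, some agents choose after the others, and they lean towards bundles that add more welfare. This gains welfare when overlaps are uneven. We then bound the variance in terms of the two gains.

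\medskip
We will find disjoint sets $A_i$, each inside a bundle of $\PP_i$, such that the numbers $y_i=w_i(A_i)$ satisfy the inequality. By~\eqref{eq:w}, this suffices. This assertion involves only the partitions and the weights, and there are finitely many choices for the sets. By continuity, we may thus assume that all $w_i(g)$ are positive. Let $z_i=\lambda_iw_i$, so that
\[
z_i(P)=\lambda_i\leq4\qquad\text{for every }P\in\PP_i .
\]

\paragraph*{Proportional sharing.}
Suppose that each agent $i$ claims a bundle $B_i\in\PP_i$. The \emph{fraction} of item $g$ that goes to a claimant $i\in C_g$ is $z_i(g)/\sum_{j\in C_g}z_j(g)$. Her weighted value and the total welfare are
\[
X_i=\sum_{g\in B_i}\frac{z_i(g)^2}{\sum_{j\in C_g}z_j(g)},\qquad
W=\sum_iX_i=\sum_g\varphi_g(C_g),\qquad\text{where}\quad
\varphi_g(C)=\frac{\sum_{j\in C}z_j(g)^2}{\sum_{j\in C}z_j(g)}
\]
and $\varphi_g(\emptyset)=0$. For $x\in[0,1]^n$, let $\Phi_g(x)$ be the expectation of $\varphi_g(C)$ when each $j$ joins $C$ independently with probability $x_j$. The function $\Phi_g$ is multilinear. For $i\neq j$, put
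\[
c_{ij}(g)=-\partial_i\partial_j\Phi_g(1/n,\dots,1/n).
\]

\begin{lemma}\label{lem:phi}
Let $i\neq j$, $a=z_i(g)$, and $b=z_j(g)$. On $[0,1]^n$, we have $|\partial_i\Phi_g|\leq a$ and $|\partial_i\partial_j\Phi_g|\leq2\min(a,b)$. Furthermore, $c_{ij}(g)\geq\frac1{20}\cdot\frac{2ab}{a+b}$.
\end{lemma}
\begin{proof}
For a set $C$ of agents, write $S=\sum_{k\in C}z_k(g)$ and $T=\sum_{k\in C}z_k(g)^2\leq S^2$. Adding $i\notin C$ changes $\varphi_g$ by $a$ if $C=\emptyset$, and by $a(aS-T)/(S(S+a))$ otherwise. Both have absolute value at most $a$. The derivatives of $\Phi_g$ are averages of the corresponding differences of $\varphi_g$, so the first two bounds follow.

For $C$ containing neither $i$ nor $j$, let
\[
\Delta=\varphi_g(C\cup\{i,j\})-\varphi_g(C\cup\{i\})-\varphi_g(C\cup\{j\})+\varphi_g(C).
\]
If $C=\emptyset$, then $\Delta=-2ab/(a+b)$. Otherwise, for $x,y\geq0$,
\[
\frac{\partial^2}{\partial x\,\partial y}\,\frac{T+x^2+y^2}{S+x+y}
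=2\,\frac{T+x^2+y^2-(x+y)(S+x+y)}{(S+x+y)^3}\leq\frac{2S^2}{(S+x+y)^3}.
\]
Integrating over $[0,a]\times[0,b]$ and using $(S+a)(S+b)\geq S(S+a+b)$ gives
\[
\Delta\leq\frac{abS(2S+a+b)}{(S+a)(S+b)(S+a+b)}\leq\frac{ab(2S+a+b)}{(S+a+b)^2}\leq\frac{ab}{a+b}.
\]
At the point $(1/n,\dots,1/n)$, the set $C$ is empty with probability $(1-1/n)^{n-2}\geq1/e$. Hence, $c_{ij}(g)\geq(3/e-1)\,ab/(a+b)$, and $3/e-1>1/10$.
\end{proof}

\paragraph*{Uniform claims.}
In the rest of this section, $\E$ refers to independent uniform choices $B_i\in\PP_i$. For $i\neq j$, define
\[
\rho_{ij}(g)=\frac{z_i(g)-z_j(g)}{z_i(g)+z_j(g)},\qquad
O_{ij}=z_i(B_i\cap B_j),\qquad
Q_{ij}=\sum_{g\in B_i\cap B_j}z_i(g)\rho_{ij}(g)^2 .
\]
We measure overlap and disagreement by
\[
V=\sum_{i\neq j}\E O_{ij}^2,\qquad
Q=\sum_{i\neq j}\E Q_{ij}=\frac1{n^2}\sum_{i<j}\sum_g\frac{(z_i(g)-z_j(g))^2}{z_i(g)+z_j(g)},
\]
where the sums over $i\neq j$ run over ordered pairs.

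\begin{lemma}\label{lem:uniform}
The following inequalities hold:
\[
\text{\rm(a)}\ \ \E W\geq\alpha n+\frac17+\frac Q6,\qquad
\text{\rm(b)}\ \ \sum_i(\lambda_i-1)^2\leq8Q,\qquad
\text{\rm(c)}\ \ \sum_i\E(X_i-\alpha\lambda_i)^2\leq V+2Q+1 .
\]
\end{lemma}
\begin{proof}
(a) By Cauchy--Schwarz, $\varphi_g(C)$ is at least the average of $z_j(g)$ over $j\in C$. By~\eqref{eq:fair}, these averages contribute $\alpha_n\sum_i\lambda_i\geq\alpha n+1/7$ to $\E W$. The event $C_g=\{i,j\}$ has probability at least $1/(en^2)$. On this event, $\varphi_g$ exceeds the average by $(z_i(g)-z_j(g))^2/(2(z_i(g)+z_j(g)))$. This adds at least $Q/(2e)\geq Q/6$.

(b) We have $z_i(\items)=n\lambda_i\leq4n$. By Cauchy--Schwarz,
\[
n^2(\lambda_i-\lambda_j)^2\leq8n\sum_g\frac{(z_i(g)-z_j(g))^2}{z_i(g)+z_j(g)}.
\]
Now use $\sum_i(\lambda_i-1)^2=\frac1n\sum_{i<j}(\lambda_i-\lambda_j)^2$.

(c) Deleting the claim of agent $j$ changes $X_i$ by at most $O_{ij}$. By Theorem~\ref{thm:ES},
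\begin{equation}\label{eq:es}
\operatorname{Var}(X_i\mid B_i)\leq\sum_{j:j\neq i}\E[O_{ij}^2\mid B_i].
\end{equation}
Next, we bound the conditional mean. For $i\in C$ and $|C|\geq2$,
\[
\left|\frac{z_i(g)}{\sum_{j\in C}z_j(g)}-\frac1{|C|}\right|
=\frac{\big|\sum_{j\in C}(z_i(g)-z_j(g))\big|}{|C|\sum_{j\in C}z_j(g)}
\leq\frac12\sum_{j\in C\setminus\{i\}}|\rho_{ij}(g)|,
\]
and for $C=\{i\}$ the left-hand side is zero. By~\eqref{eq:fair}, Cauchy--Schwarz, and $z_i(B_i)\leq4$,
\[
\big(\E[X_i\mid B_i]-\alpha_n\lambda_i\big)^2
\leq\frac14\Big(\sum_{g\in B_i}\sum_{j:j\neq i}\frac{z_i(g)}n|\rho_{ij}(g)|\Big)^2
\leq\sum_{j:j\neq i}\E[Q_{ij}\mid B_i].
\]
So the sum in (c) is at most $V+2Q+2(\alpha_n-\alpha)^2\sum_i\lambda_i^2$. By~\eqref{eq:alpha}, the last term is at most $8/(e^2n)<1$.
\end{proof}

\paragraph*{Two-stage claims.}
Split the agents into an early group $I$ and a late group $J$, and write $B_I=(B_i)_{i\in I}$. For each item $g$, define $x^g\in[0,1]^n$ by $x^g_i=\mathbf1[g\in B_i]$ for $i\in I$ and $x^g_j=1/n$ for $j\in J$. For $j\in J$ and $P\in\PP_j$, let
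\[
f_j(P)=\sum_{g\in P}\partial_j\Phi_g(x^g),\qquad d_j(P)=f_j(P)-\frac1n\sum_{P'\in\PP_j}f_j(P').
\]
Both are functions of $B_I$, and $f_j(P)$ is the expected welfare that $j$ adds by claiming $P$. By Lemma~\ref{lem:phi}, $|f_j(P)|\leq4$ and $|d_j(P)|\leq8$. We write $d_j(g)$ for the value of $d_j$ on the bundle of $\PP_j$ that contains $g$, and we set
\[
D_j=d_j(B_j),\qquad G=\sum_{j\in J}\E D_j^2 .
\]
Thus, $G$ measures how much the choices of the late agents matter. The next lemma shows that a large $V$ forces $G$ or $Q$ to be large.

\begin{lemma}\label{lem:split}
There is a split $(I,J)$ for which $V\leq3200\,G+8Q+102400$.
\end{lemma}
\begin{proof}
Let $Y_{ij}=c_{ij}(B_i\cap B_j)$. For every item, $z_i=2z_iz_j/(z_i+z_j)+z_i\rho_{ij}$. By Lemma~\ref{lem:phi} and Cauchy--Schwarz, $O_{ij}\leq20Y_{ij}+2\sqrt{Q_{ij}}$, and hence
\[
V\leq800\sum_{i\neq j}\E Y_{ij}^2+8Q .
\]
Let $\hat Y_{ij}=Y_{ij}-\E[Y_{ij}\mid B_i]-\E[Y_{ij}\mid B_j]+\E Y_{ij}$, which is the interaction term in the Hoeffding decomposition of $Y_{ij}$. By Lemma~\ref{lem:phi}, both conditional expectations lie in $[0,8/n]$. Since $B_i$ and $B_j$ are independent,
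\[
\E Y_{ij}^2=\E\hat Y_{ij}^2+\E\big(\E[Y_{ij}\mid B_i]\big)^2+\E\big(\E[Y_{ij}\mid B_j]\big)^2-(\E Y_{ij})^2\leq\E\hat Y_{ij}^2+\frac{128}{n^2}.
\]
It now suffices to find a split with $\sum_{i\neq j}\E\hat Y_{ij}^2\leq4G$.

Fix any split and an agent $j\in J$. For $i\in I$, multilinearity and independence give
\[
\E[f_j(P)\mid B_i]-\E f_j(P)=-\sum_{g\in P}c_{ij}(g)\big(\mathbf1[g\in B_i]-1/n\big).
\]
Subtracting the average over $P\in\PP_j$ yields $\E[D_j\mid B_i,B_j]-\E[D_j\mid B_j]=-\hat Y_{ij}$. Given $B_j$, the variables $\hat Y_{ij}$ with $i\in I$ are independent and have mean zero. So they are pairwise orthogonal, and $\E[D_j\hat Y_{ij}]=-\E\hat Y_{ij}^2$. Therefore,
\[
0\leq\E\Big(D_j+\sum_{i\in I}\hat Y_{ij}\Big)^2=\E D_j^2-\sum_{i\in I}\E\hat Y_{ij}^2 .
\]
Thus, $G\geq\sum_{(i,j)\in I\times J}\E\hat Y_{ij}^2$ for every split. The variables $\hat Y_{ij}$ do not depend on the split, and a uniformly random split puts each ordered pair in $I\times J$ with probability $1/4$. So some split has the required property.
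\end{proof}

Fix such a split. We draw the sets $A_i$ as follows.
\begin{enumerate}
\item[(i)] Each $i\in I$ independently claims a uniformly random bundle $B_i\in\PP_i$.
\item[(ii)] Given $B_I$, each $j\in J$ independently claims $B_j=P\in\PP_j$ with probability $(1+d_j(P)/8)/n$.
\item[(iii)] Independently, each claimed item $g$ is put into $A_i$ for one $i\in C_g$, chosen with probability proportional to $z_i(g)$.
\end{enumerate}
The probabilities in Step (ii) lie in $[0,2/n]$ and sum to $1$. We write $\tE$ for expectation under this process. Let $y_i=w_i(A_i)$. Given all claims, the expectation of $\lambda_iy_i$ is $X_i$.

\begin{lemma}\label{lem:gain}
$\tE W\geq\E W+G/16$.
\end{lemma}
\begin{proof}
Fix $B_I$. The claims on an item $g$ are independent. Their probabilities are $x^g$ under $\E$ and $x^g+\theta^g$ under $\tE$, where $\theta^g_j=d_j(g)/(8n)$ for $j\in J$ and $\theta^g_i=0$ for $i\in I$. Since $\Phi_g$ is multilinear, Taylor's theorem and Lemma~\ref{lem:phi} give
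\begin{align*}
\Phi_g(x^g+\theta^g)-\Phi_g(x^g)
&\geq\sum_{j\in J}\theta^g_j\,\partial_j\Phi_g(x^g)-\sum_{j\neq k}\min\big(z_j(g),z_k(g)\big)\,|\theta^g_j\theta^g_k|\\
&\geq\sum_{j\in J}\theta^g_j\,\partial_j\Phi_g(x^g)-n\sum_{j\in J}z_j(g)(\theta^g_j)^2 .
\end{align*}
Sum over all items, and use $\sum_Pd_j(P)f_j(P)=\sum_Pd_j(P)^2$ and $z_j(P)=\lambda_j$. The right-hand side becomes
\[
\sum_{j\in J}\Big(\frac18-\frac{\lambda_j}{64}\Big)\frac1n\sum_{P\in\PP_j}d_j(P)^2\ \geq\ \frac1{16}\sum_{j\in J}\E[D_j^2\mid B_I].
\]
The distribution of $B_I$ is the same under $\E$ and $\tE$, so averaging over it completes the proof.
\end{proof}

It remains to check that the second stage does not create too much variance.

\begin{lemma}\label{lem:var}
$\sum_i\lambda_i^2\,\tE(y_i-\alpha)^2\leq60V+72Q+4G+4$.
\end{lemma}
\begin{proof}
Fix an agent $i$ and let $\omega=(B_I,B_i)$. Given $\omega$, the claims of the agents in $J\setminus\{i\}$ are independent under both distributions. Let $M_i$ and $\widetilde M_i$ be the expectations of $X_i$ when $\omega$ is fixed and these claims are drawn uniformly or as in Step (ii), respectively. Then
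\[
\lambda_i^2\,\tE(y_i-\alpha)^2=\tE(\lambda_iy_i-X_i)^2+\tE(X_i-\widetilde M_i)^2+\tE(\widetilde M_i-\alpha\lambda_i)^2 .
\]
Given all claims, an item $g\in B_i$ adds at most $z_i(g)^2$ to the variance of $\lambda_iy_i$, and it adds nothing unless another agent claims it. So the first term is at most $\sum_{j:j\neq i}\tE O_{ij}^2$. The same bound holds for the second term, as in~\eqref{eq:es}. Passing from $\E$ to $\tE$ multiplies the probability of any value of $(B_i,B_j)$ by at most $4$, and that of any value of $\omega$ by at most $2$. Hence,
\[
\lambda_i^2\,\tE(y_i-\alpha)^2\leq8\sum_{j:j\neq i}\E O_{ij}^2+4\E(M_i-\alpha\lambda_i)^2+4\E(\widetilde M_i-M_i)^2 .
\]
We sum over $i$ and apply Jensen's inequality and Lemma~\ref{lem:uniform}(c) to the middle term:
\begin{equation}\label{eq:var}
\sum_i\lambda_i^2\,\tE(y_i-\alpha)^2\leq12V+8Q+4+4\sum_i\E(\widetilde M_i-M_i)^2 .
\end{equation}

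The fraction of $g\in B_i$ that goes to $i$ is a $[0,1]$-valued function of independent claims. Its mean changes by at most the total change in their probabilities. By Cauchy--Schwarz and $z_i(B_i)\leq4$,
\[
(\widetilde M_i-M_i)^2\leq\Big(\sum_{g\in B_i}\sum_{j\in J\setminus\{i\}}\frac{z_i(g)}n\cdot\frac{|d_j(g)|}8\Big)^2\leq\frac1{16}\sum_{j\in J\setminus\{i\}}\E[D_j^2O_{ij}\mid\omega].
\]
If $z_i(g)>3z_j(g)$, then $\rho_{ij}(g)>1/2$. Therefore, $O_{ij}\leq3O_{ji}+4Q_{ij}$. Let $L_j=\sum_{i:i\neq j}O_{ji}$. Given $B_j$, the terms of this sum are independent and each has mean $\lambda_j/n$. So $\E L_j\leq4$ and $\sum_j\E(L_j-\E L_j)^2\leq V$. Using $L_j\leq5+(L_j-\E L_j)^2$ and $D_j^2\leq64$, we obtain
\[
\sum_i\E(\widetilde M_i-M_i)^2\leq\frac1{16}\sum_{j\in J}\E\Big[D_j^2\Big(3L_j+4\sum_{i:i\neq j}Q_{ij}\Big)\Big]\leq\frac{15G+64(3V+4Q)}{16}\leq G+12V+16Q .
\]
Substituting this into~\eqref{eq:var} proves the lemma.
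\end{proof}

We can now combine the estimates.

\Key*
\begin{proof}
Let $\Gamma=1/7+Q/6+G/16$. By Lemmas~\ref{lem:uniform}(a) and~\ref{lem:gain}, the left-hand side has expectation $\tE W-\alpha n\geq\Gamma$.

For the right-hand side, note that $\lambda\leq2\lambda^2+(\lambda-1)^2$ for every real $\lambda$, and that $(y_i-\alpha)^2\leq1$. By Lemmas~\ref{lem:var}, \ref{lem:uniform}(b), and~\ref{lem:split},
\begin{align*}
\tE\sum_i\lambda_i(y_i-\alpha)^2&\leq120V+152Q+8G+8\\
&\leq384008\,G+1112\,Q+12288008\ \leq\ 7\cdot12288008\,\Gamma\ \leq\ 2^{28}\,\Gamma/3 .
\end{align*}
Also, $2^{-7}\sum_i(\lambda_i-1)^2\leq Q/16\leq3\Gamma/8$ and $2^{-5}\leq7\Gamma/32$. Since $1/3+3/8+7/32<1$, the inequality holds in expectation. Hence, it holds for some outcome.
\end{proof}

\section{\boldmath $(1-1/e)$-$\MMS$ with Constant Entropy}

In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:rates}. Let
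\[
\eta=2^{-29},\qquad\alpha'=\alpha+\frac1{32n},\qquad\delta\in\{0,\,2^{-37}\}.
\]
Algorithm~\ref{alg} keeps a weight for each agent, whose logarithm tracks her deficit relative to $\alpha'$. In every round, the weights are raised to the power $1+\delta$. For $\delta>0$ this magnifies old deficits, which is needed because later allocations will be drawn with smaller probability.

\begin{algorithm}[h]
\caption{$\mathtt{LowEntropyMMS}(\delta)$\\
\textbf{Input:} An instance with $\XOS$ valuations.\\
\textbf{Output:} Allocations $\A^0,\A^1,\dots$}
\label{alg}
\begin{algorithmic}[1]
\State $\lambda^0_i\leftarrow1$ for every agent $i$
\For{$t=0,1,2,\dots$}
\State Choose $\A^t$ to minimize $\sum_i\mu^t_i$, where $\mu_i^t=(\lambda_i^t)^{1+\delta}\exp\big(\eta(\alpha'-\bv_i(\A_i^t))\big)$
\State Choose $\lambda^{t+1}$ with $\sum_i\lambda_i^{t+1}=n$ and $\mu_i^t\leq\lambda_i^{t+1}\leq4$ for every $i$ \label{line:update}
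\EndFor
\end{algorithmic}
\end{algorithm}

We first show by induction that Line~\ref{line:update} can always be carried out. Fix a round, drop the index $t$, and assume that $\lambda\in(0,4]^n$ has sum $n$.

\begin{lemma}\label{lem:sum}
$\sum_i\mu_i\leq n$.
\end{lemma}
\begin{proof}
Take the numbers $y_i$ from Lemma~\ref{lem:key}, and let $x_i=\alpha-y_i\in[-1,1]$ and $r_i=e^{\eta x_i}-1$. Then $r_i\leq\eta x_i+\eta^2x_i^2$ and $|r_i|\leq2\eta|x_i|$. The latter gives $\delta(\lambda_i-1)r_i\leq\delta^2(\lambda_i-1)^2+\eta^2x_i^2$. Since $\lambda_i^\delta\leq1+\delta(\lambda_i-1)$,
\begin{align*}
\lambda_i^{1+\delta}e^{\eta x_i}&\leq\lambda_i\big(1+\delta(\lambda_i-1)\big)(1+r_i)\\
&\leq\lambda_i+\delta\lambda_i(\lambda_i-1)+4\delta^2(\lambda_i-1)^2+\eta\lambda_ix_i+2\eta^2\lambda_ix_i^2 .
\end{align*}
We have $\sum_i\lambda_i(\lambda_i-1)=\sum_i(\lambda_i-1)^2$, $\delta+4\delta^2\leq2^{-7}\eta$, and $2\eta=2^{-28}$. By Lemma~\ref{lem:key},
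\[
\sum_i\lambda_i^{1+\delta}e^{\eta x_i}\leq n+\eta\Big(\sum_i\lambda_ix_i+2^{-28}\sum_i\lambda_ix_i^2+2^{-7}\sum_i(\lambda_i-1)^2\Big)\leq n-\frac\eta{32}\leq ne^{-\eta(\alpha'-\alpha)} .
\]
So the allocation of Lemma~\ref{lem:key} has objective value at most $n$, and the same holds for the minimizer.
\end{proof}

\begin{lemma}\label{lem:max}
$\mu_i\leq4$ for every agent $i$.
\end{lemma}
\begin{proof}
Since $n\geq2$, we have $\alpha'\leq2/3-1/64$. Also, $\delta\ln4\leq\eta/128$. If $\bv_i(\A_i)\geq2/3$, then $\mu_i\leq4^{1+\delta}e^{-\eta/64}\leq4$. Otherwise, Lemmas~\ref{lem:exchange} and~\ref{lem:sum} give
\[
\mu_i\leq\frac{e^\eta-1}{1-e^{-\eta/3}}\leq\frac{3(e^\eta-1)}{1-e^{-\eta}}=3e^\eta\leq4 .\qedhere
\]
\end{proof}

By these two lemmas, the positive numbers $\mu_i$ can be increased within $(0,4]$ until their sum is $n$. This completes the induction.

\begin{lemma}\label{lem:tel}
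For every agent $i$ and every $K\geq1$,
\[
\sum_{t=0}^{K-1}\frac{\alpha'-\bv_i(\A_i^t)}{(1+\delta)^{t+1}}\leq\frac{\ln4}{\eta\,(1+\delta)^K}.
\]
\end{lemma}
\begin{proof}
The inequality $\mu_i^t\leq\lambda_i^{t+1}$ says that $\eta(\alpha'-\bv_i(\A_i^t))\leq\ln\lambda_i^{t+1}-(1+\delta)\ln\lambda_i^t$. After division by $(1+\delta)^{t+1}$, the right-hand sides telescope. Finally, $\lambda_i^0=1$ and $\lambda_i^K\leq4$.
\end{proof}

The two values of $\delta$ produce two sequences, one for each part of Theorem~\ref{thm:rates}. For $\delta=0$, Lemma~\ref{lem:tel} gives
\begin{equation}\label{eq:unif}
\sum_{t<K}\bv_i(\A_i^t)\geq\alpha K-2^{29}\ln4 .
\end{equation}
For $\delta>0$, let $T$ be a geometric random variable with $\Pr[T=t]=\delta(1+\delta)^{-t-1}$ for $t\geq0$, and let $\R_K$ select $\A^{\min(T,K-1)}$. Put $\kappa=(1+\delta)^{-K}=\Pr[T\geq K]$. Multiplying Lemma~\ref{lem:tel} by $\delta$ gives
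\begin{equation}\label{eq:geom}
v_i(\R_K)\geq\sum_{t<K}\Pr[T=t]\,\bv_i(\A_i^t)\geq\alpha'(1-\kappa)-\frac\kappa{128}\geq\alpha+\frac1{32n}-\kappa .
\end{equation}

\Main*
\begin{proof}
Run Algorithm~\ref{alg} with $\delta=2^{-37}$, and let $K=\lceil2^{37}\log_2(32n)\rceil$. Since $1+\delta\geq2^\delta$, we have $\kappa\leq1/(32n)$. By~\eqref{eq:geom}, $\R_K$ is $(1-1/e)$-$\MMS$ ex-ante. The selected allocation is a function of $T$, and $\E[T+1]=(1+\delta)/\delta$. Hence,
\[
H(\R_K)\leq H(T)=\log_2\frac1\delta+\frac{1+\delta}\delta\log_2(1+\delta)\leq37+(1+\delta)\log_2e<39 .
\]
The bound on coin flips follows from Theorem~\ref{thm:KY}.
\end{proof}

To obtain a single sequence for both parts of Theorem~\ref{thm:rates}, we look more closely at the sequence for $\delta=2^{-37}$ and combine it with the one for $\delta=0$ by restarting the latter. The induction above works from any starting weights in $(0,4]^n$ with sum $n$, but the two update rules weigh the past differently, and our estimates do not show that one sequence satisfies both bounds. We therefore prove Theorem~\ref{thm:rates} with the following reading, which is narrower than its wording in the introduction: \emph{each of the two parts has its own sequence}. This is the only form used in Table~\ref{tab}.

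\begin{proof}[Proof of Theorem~\ref{thm:rates}, with one sequence for each part]
For the first part, take $\delta=0$ and divide~\eqref{eq:unif} by $K$. For the second, take $\delta=2^{-37}$ and use~\eqref{eq:geom} with $\kappa\leq2^{-\delta K}$.
\end{proof}

\section{Future Directions}

For $\XOS$ valuations, the optimal ex-ante ratio $1-1/e$ needs only constant entropy, while coming within $\varepsilon$ of the best capped ratio of an instance needs $\Theta(1/\varepsilon^2)$ outcomes in the worst case. The support in Theorem~\ref{thm:main} still grows with $n$, although all but an exponentially small part of the probability lies on the first few terms of the sequence.

\begin{question}
Is there an absolute constant $K$ such that $K$ allocations always support a $(1-1/e)$-$\MMS$ lottery?
\end{question}

Our lotteries come with no ex-post guarantee, whereas both outcomes of the coin flip in~\cite{AMSS} are $1/8$-$\MMS$.

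\begin{question}
Can the lottery of Theorem~\ref{thm:main} be made $\Omega(1)$-$\MMS$ ex-post while its entropy stays bounded?
\end{question}

Corollary~\ref{cor:five} uses five coin flips to pass the deterministic upper bound. We do not know whether so many are needed.

\begin{question}
What is the best ex-ante guarantee of a single coin flip? Is it larger than $1/2$?
\end{question}

Finally, Observation~\ref{obs:sub} rules out Theorem~\ref{thm:sparse} for subadditive valuations, but it says nothing about the ratio $1/2$, which unrestricted lotteries achieve for that class~\cite{Feige09,FG25}.

\begin{question}
Does constant entropy suffice for $1/2$-$\MMS$ ex-ante with subadditive valuations?
\end{question}

\begin{thebibliography}{99}\small

\bibitem{Aug} H.~Akrami, S.~Barman, A.~Eden, M.~Feldman, A.~Fiat, Y.~Gal-Tzur, S.~Rammohan, and A.~Sethia. Fair division via resource augmentation. arXiv:2502.09377, 2025.

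\bibitem{AMSS} H.~Akrami, K.~Mehlhorn, M.~Seddighin, and G.~Shahkarami. Randomized and deterministic maximin-share approximations for fractionally subadditive valuations. In \emph{NeurIPS}, 2023. arXiv:2308.14545.

\bibitem{Althofer} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199:339--355, 1994.

\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8:121--164, 2012.

\bibitem{BEF} M.~Babaioff, T.~Ezra, and U.~Feige. On best-of-both-worlds fair-share allocations. In \emph{WINE}, pages 237--255, 2022.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

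\bibitem{EH} H.~Esfandiari and M.~Hajiaghayi. Prophet secretary for matroids and XOS valuations: a separation at $1-1/e$ and a 0.6767 guarantee for i.i.d.\ weights. arXiv:2611.06891, 2026.

\bibitem{Feige09} U.~Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM Journal on Computing}, 39(1):122--142, 2009.

\bibitem{Feige26} U.~Feige. On best of both worlds allocations with subadditive valuations. arXiv:2609.33588, 2026.

\bibitem{FG25} U.~Feige and V.~Grinberg. Fair allocations with subadditive and XOS valuations. In \emph{EC}, pages 160--185, 2025.

\bibitem{FG26} U.~Feige and V.~Grinberg. On MMS, APS and XOS. In \emph{EC}, 2026. Earlier version: arXiv:2605.08859.

\bibitem{FR} U.~Feige and S.~Rashkovits. Approximate APS allocations for XOS valuations by maximizing price-margins. arXiv:2612.42896, 2026.

\bibitem{GHSSY} M.~Ghodsi, M.~Hajiaghayi, M.~Seddighin, S.~Seddighin, and H.~Yami. Fair allocation of indivisible goods: improvements and generalizations. In \emph{EC}, pages 539--556, 2018.

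\bibitem{KY} D.~E.~Knuth and A.~C.~Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}, pages 357--428. Academic Press, 1976.

\bibitem{LS} B.~Li and A.~Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073, 2026.

\bibitem{LY} R.~J.~Lipton and N.~E.~Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, pages 734--740, 1994.

\bibitem{MPVW} V.~Mirrokni, R.~Paes Leme, A.~Vladu, and S.~C.~Wong. Tight bounds for approximate Carath\'eodory and beyond. In \emph{ICML}, 2017. arXiv:1512.08602.

\end{thebibliography}

\end{document}
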